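# Recovery from Power Outage with Many Resources

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a power network in which a repair consumes several resources, such as crews of different trades, equipment and parts. Guha, Moss, Naor and Schieber treated a single resource and left this extension open. We consider their two problems in networks with $n$ vertices, where the number $d\ge2$ of resources is part of the input.

For the minimum weighted latency problem we give a polynomial time $O(\log n)$-approximation that exceeds the daily budgets by a factor of $O(\log d)$. If no repair takes more than a $1/(2\log 4d)$ fraction of a daily budget, we obtain an $O(\log n\log d)$-approximation within the daily budgets. Both follow from an algorithm for node weighted Steiner trees with $d$ budgets, which exceeds them by a factor of $O(\log n\log d)$. The total exponent two is best possible unless NP has quasi-polynomial time algorithms.

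The budgeted problem turns out to be much harder. For fixed $\epsilon,\alpha>0$ we reconnect a $1-\epsilon$ fraction of the optimal weight in polynomial time, exceeding the budgets by a factor of $O(\log n\log d+d^{\alpha})$. Under the Satisfiability Hypothesis, no deterministic polynomial time algorithm keeps both the loss in weight and the excess polylogarithmic. Our algorithms use a recent search lemma of Belgi and Nutov.

## 1 Introduction

After a storm, a utility company is rarely short of just one thing. One failure needs a line crew and three poles, another needs a cable crew and a crane, and a third needs the last spare transformer of its type. When the network offers several routes to a customer, the choice of route determines which supplies are used. A plan that is cheap in total may stall because all its repairs wait for the same crane.

Guha, Moss, Naor and Schieber [GMNS99] formulated outage recovery as a node weighted connectivity problem and gave approximation algorithms for it. Their model has one resource, the workforce. They closed by asking for better factors and, as the larger challenge, for a treatment of what the model omits, beginning with the other resources. In this paper we allow any number of resources.

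### 1.1 The model and problems

The network is an undirected graph on $n$ vertices, consisting of a generator $s$, relays, and $k$ weighted customers. Some relays have failed. The cost of repairing a relay is a vector with one entry for each of $d$ resources, and each resource has a budget. A customer is served once a path of working or repaired vertices joins it to $s$.

As in [GMNS99], the *budgeted problem* asks for repairs within the budgets that serve the largest weight. The *minimum weighted latency problem* asks for a schedule over several days that serves everyone and minimizes the weighted waiting time. We also study the *Steiner problem*, which asks for repairs within the budgets that leave the least weight unserved. It has the same optimal solutions as the budgeted problem, but is very different to approximate.

Even for one customer it is NP-hard to decide whether the budgets suffice. We therefore compare a solution that may exceed the budgets with an optimum that respects them. The factor of excess is called the *overspend*.

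### 1.2 Results

All our algorithms are deterministic. They run in time polynomial in the input size, including $d$, unless we say otherwise.

**Node weighted Steiner trees:** For $0<\epsilon\le1$ we find repairs with overspend $O(\log n\log d+\epsilon^{-1}\log k)$ that leave at most $1+\epsilon$ times the optimal weight unserved (Theorem 4). In particular, if all customers can be served within the budgets, we serve them all with overspend $O(\log n\log d)$. Adding up the resources and running the algorithm of Klein and Ravi [KR95] gives only $O(d\log k)$.

**Minimum weighted latency:** We obtain ratio $O(\log n)$ with daily overspend $O(\log d)$. If every repair takes at most $1/(2\log4d)$ of each daily budget, we obtain ratio $O(\log n\log d)$ within the daily budgets (Theorem 6). We also allow parts drawn from a fixed stock, which is overspent by $O(\log n\log nd)$. Unless NP has quasi-polynomial time algorithms, neither the Steiner overspend nor the product of latency ratio and daily overspend can be reduced to $(\log nd)^{2-\epsilon}$ (Theorem 11).

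**The budgeted problem:** For every $h\ge1$ and fixed $\epsilon>0$ we serve a $1-\epsilon$ fraction of the optimal weight with overspend $O((\log n+h^2d^{1/h})\log d)$. The time is $n^{O(h)}$ times a polynomial (Theorem 9). Under the Satisfiability Hypothesis, polylogarithmic guarantees are impossible in polynomial time. Under an exponential hypothesis for CNF-SAT, the exponent of $n$ that they require is $\Theta(\log d/\log\log d)$ (Theorem 12). Thus the two problems of [GMNS99], which have similar guarantees for one resource, separate for many.

**Tree networks:** Here the budgeted problem needs only overspend $O(\log n\log d)$. If all budgets are daily, the latency ratio becomes $8$ with daily overspend $O(\log d)$ (Theorem 10).

**Earlier work:** For one resource, [GMNS99] gives ratio $O(\log n\log\log n)$ for latency, and ratio $O(\log^2n)$ with overspend two for the budgeted problem. The latter was improved to $O(\log n)$ [MR07, KSS13, BHL13].

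With many resources and one customer we have the robust path problem. Li, Xu and Zhang [LXZ24] approximate it within $O(\log n\log d)$ in quasi-polynomial time. Carlson, Makarychev and Mosenzon [CMM26] prove hardness close to $\log^2n$, and Theorem 11 is a version of their result. Trees with vector costs on edges are treated in quasi-polynomial time in [MOT24]. The general method of [BLR25] imposes many budgets with overspend about $n^\epsilon$ in time $n^{O(1/\epsilon)}$. Polynomial time logarithmic guarantees are known for connectivity augmentation [TV26]. None of these gives a polylogarithmic guarantee in polynomial time for our problems.

**Techniques:** As usual for packing constraints, the price of a resource grows exponentially with its use. We show how to find a walk whose price, counting the increases it causes itself, is within a *constant* factor of the price of a comparison walk at the initial rates. For this we use the history search of Belgi and Nutov [BN26a], which builds on Hajiaghayi and Yun [HY26] and was developed for coverage objectives. The constant factor lets a greedy algorithm buy many walks and pay the $\log n\log d$ term only once. We combine it with the spiders of [KR95] and with a local ratio rule [BE85] for abandoning customers. A greedy algorithm that either merges or abandons terminals appears in [BHL13]. For the budgeted problem we use recursive greedy selection [CCC+99], with a depth governed by the number of resources instead of the number of customers.

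Section 2 defines the problems. Sections 3 and 4 give the algorithms for general networks and for trees. Section 5 contains the lower bounds, and Section 6 lists open problems.

## 2 Problem statement

Let $G=(V,E)$ be the network. A customer $u$ has weight $w(u)>0$, and other vertices have weight zero. A failed relay $v$ has a nonzero cost $c(v)\in\mathbb Q_{\ge0}^d$, and other vertices have cost zero. We scale every budget to one. The overspend of a set $S$ is $\max_g c_g(S)$, where $c_g(S)=\sum_{v\in S}c_g(v)$. The set is *feasible* if its overspend is at most one.

**The budgeted problem:** Find a feasible set of repairs that maximizes the weight served.

**The Steiner problem:** Find a feasible set of repairs that minimizes the weight not served.

**The minimum weighted latency problem:** Each resource is either a *daily* resource or a *stock* resource. A schedule is a sequence of disjoint sets $S_1,S_2,\dots$ whose union serves all customers. Its daily overspend is the maximum of $c_g(S_t)$ over days $t$ and daily resources $g$. Its stock overspend is the maximum of $c_g(\bigcup_tS_t)$ over stock resources $g$. It is feasible if both are at most one, and we assume that a feasible schedule exists. Let $U(t)$ be the weight not served after $t$ days. The goal is to minimize the weighted latency $\sum_{t\ge0}U(t)$.

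We make three assumptions without loss of generality.

1. Every entry of every cost is at most one and $G$ is connected. Otherwise delete the offending relays and keep the component of $s$.
2. No customer is served before the repairs begin.
3. Every customer is a leaf. Otherwise move its weight to a new pendant vertex.

We take $n,d\ge2$. Logarithms are binary, $H_k=\sum_{i\le k}1/i$, and $\|\cdot\|$ is the $\ell_1$ norm.

Several times we *guess* an unknown positive sum $A$ of at most $3n$ terms taken from a known list. This means trying $2^j$ times each positive entry of the list, for $0\le j\le\lceil\log3n\rceil$. One trial value $\hat A$ satisfies $A\le\hat A\le2A$.

We now state the search lemma. A *rule* defines a family of legal words over an alphabet of size $m$. The empty word is legal, and for each legal word the rule lists the letters that may follow it. For two words of equal length, $\Delta(\omega,\omega')$ is that length minus the length of their longest common prefix.

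**Lemma 1** ([BN26a, Lemma 6]) *Let $N\ge2$ be a power of two. In time polynomial in $m$, $N$ and the time to evaluate the rule, one can construct a layered graph of states with the following properties.*

1. *A state in layer $t$, $0\le t\le N$, stores a legal word of length $t$. The initial state stores the empty word.*
2. *A state in layer $t<N$ that stores $\omega$ has one transition for each letter $z$ that may follow $\omega$, and no others. It leads to a state in layer $t+1$ whose word $\omega'$ ends in $z$.*
3. *Along every path from the initial state, called an execution, the sum of $1+\Delta(\omega z,\omega')$ over the transitions is at most $\Lambda N$, for a known $\Lambda=O(\log N)$.*

Throughout, $N$ is the least power of two with $N\ge12n$. We fix an integer $L=O(\log n)$ with $L\ge4\Lambda$ and $L\ge16H_n$.

## 3 General networks

### 3.1 Prices and walks

Each algorithm works with *scaled costs* $a(v)\in[0,1]^d$. A multiset $X$ of vertices is *light* if $a_g(X)\le1/L$ for every $g$, counting multiplicities.

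Let $y\in\mathbb Q_{>0}^d$ be a vector of prices for the resources. Buying $X$ changes it to $y^X$, and the *price* of $X$ is the resulting increase $\Phi_y(X)$:
$$y^X_g=y_g\prod_{v\in X}(1+a_g(v)),\qquad \Phi_y(X)=\|y^X\|-\|y\| .$$
A single vertex has price $y\cdot a(v)$. Writing $+$ for the union of multisets, we have
$$\Phi_y(X+X')=\Phi_y(X)+\Phi_{y^X}(X'),\tag{1}$$
$$y^X\cdot a(T)\le y\cdot a(T)+\Phi_y(X)\max_ga_g(T),\tag{2}$$
$$a_g(X)\le\log\big(\|y^X\|/y_g\big).\tag{3}$$
Inequality (2) holds because $y^X-y$ is nonnegative and has norm $\Phi_y(X)$. Inequality (3) holds because $1+x\ge2^x$ on $[0,1]$.

We identify a walk with the multiset of its vertices after the first.

**Lemma 2** *There is a polynomial time algorithm that takes a digraph with scaled vertex costs, a source, a sink and prices $y$, and has the following guarantee. If $P$ is any light walk from the source to the sink with at most $3n$ arcs, the algorithm returns a walk $Q$ from the source to the sink with*
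$$\Phi_y(Q)\le4\,y\cdot a(P).$$

**Proof:** If a path of cost zero reaches the sink, return it. Otherwise $A=y\cdot a(P)$ is positive. Guess $\hat A$ and put $\mu=2\hat A/N$. In the manner of [HY26], we write a walk as a word in which a more expensive step occupies more letters.

The letters are the pairs $(v,j)$, where $v$ is a vertex and $0\le j<N$. The empty word describes the walk that stays at the source. Suppose a word describes a walk $Q$ ending at $u$. For an arc $(u,v)$ let $j=\lfloor y^Q\cdot a(v)/\mu\rfloor$. If $j<N$, the word may be continued by the *block*
$$(v,j),(v,j-1),\dots,(v,0),$$
after which it describes $Q+v$. The legal words are the prefixes of the words obtained in this way.

Give each legal word $\omega$ a vector $Y(\omega)$. The empty word has vector $y$, and each letter of the block above adds $(y^{Q+v}-y^Q)/(j+1)$. Thus every letter adds a nonnegative vector of norm at most $\mu$. If $\omega$ describes $Q$, then $Y(\omega)=y^Q$.

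Construct the graph of Lemma 1. A state whose word ends in $(\text{sink},0)$ gives a walk of price at most $N\mu=2\hat A\le4A$. We return the cheapest such walk over all guesses. It remains to show that such a state exists.

In a transition we pass from $\omega$ to $\omega'$ by appending $z$, deleting $\Delta(\omega z,\omega')$ letters, and appending as many. Deletions do not increase any entry of $Y$. Hence for every execution there is a vector $e\ge0$ with $\|e\|\le\Lambda N\mu$ such that
$$Y(\omega)\le y+e\quad\text{for all words $\omega$ stored along it.}$$

Let $v_1,v_2,\dots$ be the vertices of $P$ after the source. We build an execution that reads one block for each of them. Suppose it has read blocks for $v_1,\dots,v_{i-1}$. Let $\omega_t$ be the word stored after the first $t-1$ blocks, and let $j_t=\lfloor Y(\omega_t)\cdot a(v_t)/\mu\rfloor$, for $t\le i$. Since $P$ is light,
$$\sum_{t\le i}(j_t+1)\le3n+\frac{(y+e)\cdot a(P)}{\mu}\le3n+\frac A\mu+\frac{\Lambda N}{L}\le\frac N4+\frac N2+\frac N4=N .$$
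So $(v_i,j_i)$ may follow $\omega_i$, and there is room for $j_i+1$ more transitions. The stored word may change at each of them. Its last letter, however, is always the one just read, so the rest of the block remains legal. By induction the execution reaches a word ending in $(\text{sink},0)$. $\square$

### 3.2 The node weighted Steiner tree

A tour of a tree pays for a vertex once for each of its branches, so Lemma 2 cannot be applied to a whole tree. We apply it to one spider at a time.

Fix $0<\epsilon\le1$ and put $\eta=\epsilon/(1+\epsilon)$. The algorithm keeps disjoint *clusters*, and the members of each are joined through vertices already bought. Initially $s$ and the customers are singleton clusters. The cluster of $s$ is the root cluster, and $\phi$ is the number of other clusters. Each customer has a *residual weight*, initially its weight.

**Finding a spider.** Order the clusters. For a vertex $v$ and $2\le j\le\phi+1$, construct the following digraph. For each cluster $K$ and each $1\le i\le j$, take a bidirected copy $G_{K,i}$ of $G$ in which the copy of $v$ has cost zero. Add a source and a sink of cost zero, and these arcs.

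- The source leads to a new vertex of cost $a(v)$, which leads to the copy of $v$ in every $G_{K,1}$.
- For $i<j$, the members of $K$ in $G_{K,i}$ lead to the copy of $v$ in $G_{K',i+1}$, for every cluster $K'$ after $K$.
- The members of $K$ in $G_{K,j}$ lead to the sink.

A walk from the source to the sink pays for $v$ once, and pays for walks from $v$ to $j$ distinct clusters. Let $X_{v,j}$ be the multiset of vertices of $G$ given by Lemma 2 at the current prices $y$, if a walk is returned.

**The algorithm.** While $\phi>0$, compute all the $X_{v,j}$ and distinguish two cases.

*Case 1:* Some $X_{v,j}$ satisfies
$$\Phi_y(X_{v,j})\le\frac{4j}{\eta L\phi}\,\|y\|.\tag{4}$$
Buy it, update the prices, and merge its $j$ clusters.

*Case 2:* Otherwise, let $r$ be the least total residual weight of a non-root cluster. In every non-root cluster lower the residual weights by a total of $r$, keeping them nonnegative. Then *abandon* one non-root cluster whose residual weight is zero, removing it from the family.

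Each iteration decreases $\phi$, so there are at most $k$ iterations.

**Lemma 3** *Started at prices $y$, the algorithm buys a multiset $X$ with*
$$\|y^X\|\le\|y\|\exp\big(8H_k/(\eta L)\big).$$
*For every light tree $T$ containing $s$, the weight not served by $X$ is at most $(1+\epsilon)\,w(V\setminus T)$.*

**Proof:** A purchase decreases $\phi$ by $j-1\ge j/2$. By (4) it multiplies the norm of the prices by at most $\exp(8(j-1)/(\eta L\phi))$. The sum of $(j-1)/\phi$ over the purchases is at most $H_k$. This gives the first bound.

Call a non-root cluster *touched* if it meets $T$. We claim that in Case 2 fewer than $\eta\phi$ clusters are touched. Suppose not. Mark $s$, and mark one vertex of $T$ in each touched cluster. Root $T$ at $s$ and take a deepest vertex $v$ whose subtree has at least two marked vertices. The paths from $v$ to these vertices meet only in $v$, and we call their union a spider. Remove the subtree and repeat until at most one marked vertex remains.

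The spiders are vertex disjoint and contain at least $\eta\phi$ marked vertices. At the current prices $y$ we have $y\cdot a(T)\le\|y\|/L$. Hence some spider $Z$, with center $v$ and $j$ marked vertices, satisfies
$$y\cdot a(Z)\le\frac{j}{\eta L\phi}\|y\| .$$
In the digraph for $(v,j)$ this spider gives a walk of cost $a(Z)$ with at most $n+j+1\le3n$ arcs. The walk is light because $T$ is. By Lemma 2, $X_{v,j}$ satisfies (4), a contradiction.

It follows that at least a $1-\eta$ fraction of every decrease in residual weight falls on customers outside $T$. The total decrease is therefore at most $w(V\setminus T)/(1-\eta)=(1+\epsilon)w(V\setminus T)$. An abandoned customer has lost its whole weight, and every other customer ends in the root cluster. $\square$

**Theorem 4** *For $0<\epsilon\le1$ one can find in polynomial time a set of repairs with overspend $O(\log n\log d+\epsilon^{-1}\log k)$ whose unserved weight is at most $1+\epsilon$ times that of any feasible set.*

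**Proof:** Take $a=c/L$ and $y=(1,\dots,1)$. After a feasible set is repaired, a spanning tree of the working component of $s$ is light. Lemma 3 gives the bound on the weight. By (3),
$$c_g(X)\le L\log d+12H_k/\eta\qquad\text{for every }g.\qquad\square$$

### 3.3 The minimum weighted latency problem

We solve Steiner problems for doubling horizons and divide each solution into days. The division uses a vector scheduling bound of a known kind (compare [MRT13]).

**Lemma 5** *Suppose vectors in $[0,\gamma]^d$ sum to at most $A$ in each coordinate. They can be divided into $m$ parts, in time polynomial in $m$ and the input size, so that each part sums to at most $3A/m+\gamma\log4d$ in each coordinate.*

**Proof:** By scaling, assume $\gamma=1$. We assign the vectors one at a time. Let $z_{ig}$ be the product of $1+x_g$ over the vectors $x$ in part $i$. Let $R_g$ be the product of $1+2x_g/m$ over the unassigned vectors. Put $\Psi=\sum_{i,g}z_{ig}R_g$. Its initial value $\Psi_0$ is at most $mde^{2A/m}$.

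Call part $i$ open if $z_{ig}\le2\Psi_0/m$ for all $g$. While $\Psi\le\Psi_0$, at least $m/2$ parts are open. If the next vector $x$ goes to a uniformly random open part, each $z_{ig}$ grows in expectation by a factor of at most $1+2x_g/m$. This is the factor by which $R_g$ falls. So we can choose an open part for which $\Psi$ does not increase.

At the end $z_{ig}\le4\Psi_0/m\le4de^{2A/m}$. The sum of coordinate $g$ in part $i$ is at most $\log z_{ig}\le\log4d+3A/m$. $\square$

**The algorithm.** There is one phase for each $t=1,2,4,\dots,2^{\lceil\log n\rceil}$. We keep a vector $z$ indexed by the stock resources, initially all ones. In phase $t$ we run the algorithm of Section 3.2 afresh on all the customers, with $\epsilon=1$ and
$$a_g=\frac{c_g}{tL},\quad y_g=\frac1d\quad\text{for daily }g,\qquad\qquad a_g=\frac{c_g}{L},\quad y_g=\frac{z_g}{\|z\|}\quad\text{for stock }g .$$
Let $X_t$ be the result. We multiply each $z_g$ by $\prod_{v\in X_t}(1+a_g(v))$. We then apply Lemma 5 to the daily costs of the relays of $X_t$ that are not yet repaired, and repair them in the next $Mt$ days. The integer $M$ is chosen below.

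**Theorem 6** *In polynomial time one can find a schedule with stock overspend $O(\log n\log nd)$ and either of the following guarantees.*

1. *The daily overspend is $O(\log d)$, and the weighted latency is $O(\log n)$ times the optimum.*
2. *Provided $c_g(v)\le1/(2\log4d)$ for all $v$ and all daily $g$, the daily budgets are respected, and the weighted latency is $O(\log n\log d)$ times the optimum.*

**Proof:** Each phase starts with $\|y\|\le2$. Since $\eta=1/2$ and $L\ge16H_n$, Lemma 3 gives $\|y^{X_t}\|\le2e<6$.

Consequently $\|z\|$ grows by a factor of at most six in a phase, and ends at most $d\,n^{O(1)}$. By (3) the total use of each stock resource is $O(L\log nd)$.

For a daily resource, (3) gives $c_g(X_t)\le tL\log6d$. For the first guarantee take $M=L$. Lemma 5 with $\gamma=1$ bounds each day's use by $3\log6d+\log4d$. For the second take $M=\lceil6L\log6d\rceil$. Lemma 5 now bounds it by $\frac12+\frac12$.

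Let $U^*(t)$ be the weight unserved after $t$ days of an optimal schedule. That schedule may be assumed to have no empty days, so $U^*(t)=0$ for $t\ge n$. A spanning tree of its working component of $s$ after $t$ days is light in phase $t$. Hence $X_t$ leaves weight at most $2U^*(t)$ unserved. In particular, the last phase serves everyone.

Phase $t$ ends before day $2Mt$. Rounding an arbitrary $t\ge1$ up to a power of two, we get
$$U(4Mt)\le2U^*(t),$$
and this also holds for $t=0$. Since $U$ is nonincreasing,
$$\sum_{t\ge0}U(t)\le4M\sum_{t\ge0}U(4Mt)\le8M\sum_{t\ge0}U^*(t).\qquad\square$$

### 3.4 The budgeted problem

The sum of all $d$ costs of a feasible tree is at most $d$. A piece of the tree in which this sum is at most one can be handled by an algorithm for a single resource. We reach such pieces in $h$ levels of recursion.

We use the following result [BHL13, Theorem 3]. Given a root, scalar vertex costs and a budget $B$, one can find in polynomial time a tree containing the root, of cost at most $2B$, whose weight is $\Omega(1/\log n)$ times the optimum for budget $B$. Repeat this $O(\log n)$ times, each time setting the collected weights to zero. The union has at least half the optimal weight and cost at most $\beta B$, where $1\le\beta=O(\log n)$. We call this the *scalar algorithm*.

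Let $\mathrm{OPT}$ be the optimal weight, which we may assume positive. Guess $\kappa$ with $\mathrm{OPT}\le\kappa\le2\,\mathrm{OPT}$. Put $b=\lceil d^{1/h}\rceil$, $\delta=1/(h+1)$, and
$$\rho_0=16\beta,\qquad\rho_i=\frac{\rho_{i-1}+40b/\delta}{(1-\delta)^3}\quad(1\le i\le h).$$
Since $(1-\delta)^{-3h}\le e^3$, we have $\rho_h=O(\log n+h^2d^{1/h})$. The scaled costs are $a=\lambda c$, where $\lambda=1/\max\{L,\rho_h\}$.

In this subsection the cost and the weight of a rooted tree exclude its root. A rooted tree $T$ in $G$ has *level $i$* if
$$\max_gc_g(T)\le1,\qquad\|c(T)\|\le b^i,\qquad w(T)\le\kappa .$$
An optimal tree, rooted at $s$, has level $h$.

**Lemma 7** *A tree $T$ of level $i\ge1$ contains at most $5b$ rooted subtrees of level $i-1$ whose sets of non-root vertices are disjoint, avoid the root of $T$, and include every non-root customer of $T$.*

**Proof:** Let $z=b^{i-1}$, and call $\|c(v)\|$ the size of $v$. Take a deepest non-root vertex $v$ whose subtree, including $v$, has size more than $z/2$. The subtrees of its children have size at most $z/2$ each. Divide them into groups of size at most $z$, of which at most one has size at most $z/2$. Each group, with root $v$, is a piece. Delete the subtree of $v$ and repeat. When no such $v$ remains, group the subtrees of the children of the root in the same way.

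There are at most $2b$ deletions and at most $2b$ groups of size more than $z/2$. Hence there are at most $4b+1$ pieces. A customer is a leaf of cost zero, so it is never chosen as $v$. $\square$

**Growing a good ratio tree.** Let $p$ be obtained from $w$ by setting some weights to zero. The *gain* of a multiset $X$ is $f_p(X)=\min\{p(X),\kappa\}$, where each customer is counted once. If the gain is positive, the *ratio* of $X$ is $\Phi_y(X)/f_p(X)$.

The procedure $\mathrm{Grow}_i(r,y,p)$ returns a list of multisets, each of which forms a connected set together with $r$.

For $i=0$, list the set of vertices reachable from $r$ at zero cost. Also guess $\hat A$ for the price $A=y\cdot a(T)$ of an unknown tree $T$. For each guess run the scalar algorithm with root $r$, weights $p$, budget $2$ and costs
$$\|c(v)\|+y\cdot a(v)/\hat A ,$$
giving $r$ itself cost and weight zero. List each result without $r$.

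For $i\ge1$, start with $X=\emptyset$ and repeat the following steps.

1. Let $y'=y^X$, and let $p'$ be $p$ with the weights in $X$ set to zero.
2. For each $v\in V$, apply Lemma 2 at prices $y'$ to obtain a walk $Q$ from $r$ to $v$. If one is returned, call $\mathrm{Grow}_{i-1}(v,(y')^Q,p')$. Each $X'$ in its list gives a candidate $Q+X'$.
3. If no candidate has positive gain under $p'$, stop. Otherwise add to $X$ the candidate of least ratio under $y'$ and $p'$, and list the new $X$.

**Lemma 8** *Let $T$ have root $r$ and level $i\le h$, and let $p(T)>0$. The list of $\mathrm{Grow}_i(r,y,p)$ contains a multiset of gain at least $\delta\,p(T)$ and ratio at most $\rho_i\,y\cdot a(T)/p(T)$.*

**Proof:** Write $A=y\cdot a(T)$ and $W=p(T)$. We use induction on $i$.

Let $i=0$. If $A=0$, the first listed set suffices. Otherwise $T$ has scalar cost at most $2$ for the right guess. The resulting set $X$ has gain at least $W/2$ and scalar cost at most $2\beta$. So $a_g(X)\le2\beta\lambda\le1$ for every $g$, and $y\cdot a(X)\le4\beta A$. Since $e^x-1\le2x$ on $[0,1]$, we get $\Phi_y(X)\le8\beta A$. The ratio is at most $16\beta A/W$.

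Let $i\ge1$, and let $T_1,T_2,\dots$ be the pieces of Lemma 7. As long as $p(X)<\delta W$ we have
$$\sum_jp'(T_j)=p'(T)\ge(1-\delta)W .$$
The paths of $T$ are light, so by Lemma 2 and induction some candidate has positive gain. Hence there is a first listed multiset $X^+$ with $p(X^+)\ge\delta W$. Let $X^-$ be its predecessor, possibly empty, and put $A'=y^{X^-}\cdot a(T)$.

Consider any iteration up to the one that produces $X^+$. In it $y'\cdot a(T)\le A'$. Take a piece with $p'(T_j)>0$. By Lemma 2 the walk $Q$ to its root has price at most $4A'$. By (2),
$$(y')^Q\cdot a(T_j)\le y'\cdot a(T_j)+4\lambda A'.$$
Apply induction to $T_j$, and use (1) and $\lambda\rho_{i-1}\le1$. We obtain a candidate of ratio at most
$$\frac{4A'}{\delta\,p'(T_j)}+\frac{\rho_{i-1}\big(y'\cdot a(T_j)+4\lambda A'\big)}{p'(T_j)}\le\frac{\rho_{i-1}\,y'\cdot a(T_j)+8A'/\delta}{p'(T_j)} .$$
Summing numerators and denominators over these pieces shows that the chosen candidate has ratio at most
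$$D=\frac{(\rho_{i-1}+40b/\delta)A'}{(1-\delta)W}=\frac{(1-\delta)^2\rho_iA'}{W}.$$

We now bound $A'$. By (1), $\Phi_y(X^-)\le D\,p(X^-)\le\delta\rho_iA'$. By (2) and $\lambda\rho_i\le1$, this gives $A'\le A+\delta A'$. Thus $D\le(1-\delta)\rho_iA/W$.

The gains of the candidates that make up $X^+$ sum to at most $p(X^+)$, and also to at most $\delta W+\kappa\le(1+\delta)\kappa$. Therefore $\Phi_y(X^+)\le(1+\delta)D\,f_p(X^+)$, and the ratio of $X^+$ is at most $\rho_iA/W$. Its gain is at least $\delta W$ because $\kappa\ge W$. $\square$

**Theorem 9** *For every integer $h\ge1$ and $0<\epsilon<1$, one can serve weight at least $(1-\epsilon)\mathrm{OPT}$ with overspend*
$$O\big((\log n+h^2d^{1/h})\log(d/\epsilon)\big),$$
*in time $n^{O(h)}$ times a polynomial in the input size.*

**Proof:** Start with $y=(1,\dots,1)$ and $p=w$. Call $\mathrm{Grow}_h(s,y,p)$, buy the listed multiset of least ratio, and update $y$ and $p$. Repeat while some gain is positive, recording the set bought after each round.

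Let $R$ be $\mathrm{OPT}$ minus the weight collected before a round, and suppose $R>\epsilon\,\mathrm{OPT}$. The optimal tree $T$ has $p(T)\ge R$ and $y\cdot a(T)\le\lambda\|y\|$. By Lemma 8, buying $X$ in this round multiplies $\|y\|$ by at most $1+f_p(X)/R$.

If the new value $R'=R-p(X)$ still exceeds $\epsilon\,\mathrm{OPT}$, this factor is at most $R/R'$. The product of these factors is at most $1/\epsilon$. In the first round with $R'\le\epsilon\,\mathrm{OPT}$, the factor is at most $1+\kappa/R\le3/\epsilon$. At that point $\|y\|\le3d/\epsilon^2$, so by (3) the overspend is at most $\lambda^{-1}\log(3d/\epsilon^2)$. We output the heaviest recorded set within this bound over all guesses of $\kappa$, or the empty set if there is none.

Each call of Grow makes $O(n^2)$ recursive calls. All multisets have size $n^{O(h)}$, which also bounds the growth in the bit length of the prices. $\square$

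For fixed $\epsilon$ and $\alpha$, a constant $h>1/\alpha$ gives overspend $O(\log n\log d+d^\alpha)$ in polynomial time. For $d\ge4$, the choice $h=\lceil\log d/\log\log d\rceil$ gives polylogarithmic overspend.

## 4 Tree networks

In a tree there is no choice of route, and both problems become easier.

**Theorem 10** *Let $G$ be a tree.*

1. *One can serve weight $(1-\epsilon)\mathrm{OPT}$ with overspend $O(\log n\log d)$, in time polynomial in the input size and $1/\epsilon$.*
2. *If all resources are daily, the weighted latency can be approximated within a factor of $8$ in polynomial time, with daily overspend $6+\log4d$.*

**Proof:** (1) Number the vertices in preorder from $s$, and form a digraph on positions $1,\dots,n+1$. From position $i$ we may jump to the first position after the subtree of $i$, or pass through a vertex of cost $c(i)$ to position $i+1$. The paths from $1$ to $n+1$ have at most $2n$ arcs. They correspond to the subtrees containing $s$ and the empty set.

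Guess $\kappa$ as before and round the weights down to multiples of $\epsilon\kappa/(2n)$. Extend the vertices of the digraph by a counter for the rounded weight collected, up to $\kappa$. For each final value of the counter apply Lemma 2 with $a=c/L$ and $y=(1,\dots,1)$. At the value of the optimal tree we obtain a subtree $Q$ of weight at least $(1-\epsilon)\mathrm{OPT}$ with $\|y^Q\|\le d+4d/L\le2d$. By (3) its overspend is at most $L\log2d$. We output the heaviest result within this bound.

(2) In phase $t$ of Section 3.3, minimize $\sum_uw(u)(1-x_u)$ over $x\in[0,1]^V$ subject to
$$x_s=1,\qquad x_v\le x_{\mathrm{parent}(v)}\quad(v\ne s),\qquad\sum_vc_g(v)x_v\le t\quad(\text{all }g).$$
The value is at most $U^*(t)$. The vertices with $x_v\ge1/2$ form a subtree that costs at most $2t$ in every resource and leaves weight at most $2U^*(t)$ unserved. Use it as $X_t$, take $M=1$, and conclude as in Theorem 6. $\square$

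## 5 Hard networks

### 5.1 A single customer

Theorem 6 needs either some overspend or some bound on individual repairs. To see this, use the standard reduction from coloring to vector packing. Given a graph, place one relay for each of its vertices on a path from $s$ to a single customer. Each edge of the graph is a daily resource, used in full by either endpoint. The optimal latency is the chromatic number, which is NP-hard to approximate within $n^{1-\epsilon}$ [Zu07].

The next bound is essentially due to [CMM26]. We give a short proof of the form we need, using a recursive composition in the style of [HK03].

**Theorem 11** *Fix $\epsilon>0$, and suppose NP does not have deterministic quasi-polynomial time algorithms. Consider series-parallel networks with one customer.*

1. *No polynomial time algorithm serves the customer with overspend $(\log nd)^{2-\epsilon}$ whenever a feasible set serves it.*
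2. *No polynomial time algorithm has a latency ratio and a daily overspend whose product is at most $(\log nd)^{2-\epsilon}$. This holds even if all resources are daily and all entries of the costs are at most $1/(2\log4d)$.*

**Proof:** Take a 3-CNF formula of size $m$ and an integer $h\ge2$. The PCP theorem and parallel repetition [ALM+98, Ra98] give, in time $m^{O(\log h)}$, a bipartite graph with label sets of size $h^{O(1)}$ and a map $\pi_e$ for each edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ maps the label of $u$ to the label of $v$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise every labeling satisfies less than an $h^{-4}$ fraction of the edges.

Let $G_0$ be one failed relay between two working ends. To form $G_i$, put one copy of $G_{i-1}$ in parallel for each label of a vertex of the bipartite graph, and join these bundles in series over all its vertices. Place $s$ and the customer at the ends of $G_h$. A copy of $G_{h-i}$ is named by a sequence of $i$ pairs, each a vertex and a label. A simple path from $s$ to the customer chooses a labeling in every copy of $G_1,\dots,G_h$ that it traverses.

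Identify the labels of the right side with distinct binary vectors of minimum length. A *test* consists of an edge $e=(u,v)$ and an affine function $f$ from these vectors to $\{0,1\}$, over $\mathbb F_2$. It accepts $(u,\ell)$ if $f(\pi_e(\ell))=1$, accepts $(v,\ell)$ if $f(\ell)=0$, and accepts nothing else. There is one resource for each sequence of $h$ tests. A relay costs one in this resource if each test accepts the corresponding pair of its name, and zero otherwise. Relays of cost zero are regarded as working.

If the formula is satisfiable, use a satisfying labeling in every copy. Each test accepts exactly one chosen pair, so the path costs exactly one in each resource.

Otherwise fix any simple path. We show by induction that for $0\le i\le h$ some sequence of $i$ tests accepts at least $(i+1)^2/18$ traversed copies of $G_{h-i}$. The case $i=0$ is clear. For $i<h$, keep $K=\lceil(i+1)^2/18\rceil\le h^2$ accepted copies. Combining the left labels of one with the right labels of any of them gives at most $h^4$ labelings. Some edge $e=(u,v)$ is satisfied by none of these.

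Let $x_j$ be the projected label of $u$ in copy $j$, and let $x'_j$ be the label of $v$. No $x_j$ equals any $x'_{j'}$. The test $(e,f)$ accepts $K+Z$ traversed subcopies of the kept copies, where
$$Z=\sum_j\big(f(x_j)-f(x'_j)\big).$$
The values of a random affine function are pairwise independent unbiased bits. So $Z$ has mean zero and variance at least $K/2$. Replacing $f$ by $1-f$ negates $Z$, so some $f$ gives $Z\ge\sqrt{K/2}\ge(i+1)/6$. Then $K+Z\ge(i+2)^2/18$, as required.

Thus every path costs more than $h^2/18$ in some resource. To make the entries small, replace each failed relay by $\lceil2\log4d\rceil$ relays in series that share its cost equally. We have $nd\le m^{O(h\log h)}$. Taking $h=\lceil\log m\rceil^C$ for a large constant $C$ makes the reduction quasi-polynomial and gives $h^2/18>(\log nd)^{2-\epsilon}$ for large $m$.

This proves (1). For (2), in the satisfiable case the customer can be served on the first day. A schedule with ratio $\alpha$ and daily overspend $\sigma$ then contains a path of overspend at most $\alpha\sigma$. $\square$

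### 5.2 The budgeted problem

In the *node weighted group Steiner tree problem* we seek a cheapest connected set that contains a root and meets each of $q$ groups of vertices. We use two hypotheses.

- The *Satisfiability Hypothesis* says that for no fixed $\delta>0$ can CNF formulas of bit length $\ell$ be decided in deterministic time $2^{O(\ell^{1-\delta})}$.
- *Polynomial-clause CNF-ETH* says that for some constants $C>1$ and $\rho>0$, CNF formulas with $m$ variables and at most $m^C$ clauses cannot be decided in time $O(2^{\rho m})$.

Belgi and Nutov [BN26b, Theorems 2 and 5] prove the following for deterministic algorithms, even when the groups are disjoint and the costs are positive integers at most $q$. Under the first hypothesis, ratio $2^{(\log n)^\alpha}$ is impossible in polynomial time for every fixed $\alpha<1$. Under the second, a polylogarithmic ratio is impossible in time $n^{o(\log q/\log\log q)}$ times a polynomial.

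**Theorem 12** *Consider deterministic algorithms for the budgeted problem that serve weight at least $\mathrm{OPT}/R$ with overspend at most $R$.*

1. *Under the Satisfiability Hypothesis, $R=2^{(\log nd)^\alpha}$ is impossible in polynomial time for every fixed $0<\alpha<1$.*
2. *Under polynomial-clause CNF-ETH, $R=(\log nd)^{O(1)}$ is impossible in time $n^{o(\log d/\log\log d)}$ times a polynomial.*

**Proof:** Take a group Steiner instance and try every value $B$ for its optimum. The root becomes the generator. Every other vertex becomes a failed relay, with its original cost in resource $0$, whose budget is $B$. Each group has a resource of its own with budget one.

For each member $u$ of a group that has not yet been met, attach to $u$ a new relay that uses one unit of the group's resource. Attach a customer of weight one to this relay.

If $q'$ groups remain, then $\mathrm{OPT}\ge q'$. The algorithm serves at least $q'/R$ customers, and at most $R$ of them belong to any one group. It therefore meets at least $q'/R^2$ new groups at cost at most $RB$. After $O(R^2\log q)$ repetitions all groups are met, so we have an $O(R^3\log q)$-approximation.

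The instances have at most $3n$ vertices and $d=q+1\le n+1$ resources. Both statements now follow from the quoted bounds, using an exponent between $\alpha$ and $1$ for the first. $\square$

The second statement matches the exponent obtained from Theorem 9.

## 6 Remarks and open problems

Under the Satisfiability Hypothesis, the factor $1+\epsilon$ in Theorem 4 cannot be replaced by one while keeping a polylogarithmic overspend. Such an algorithm would serve the optimal weight, contrary to Theorem 12. The latency problem avoids this obstacle because a constant factor in the weight left unserved is all it needs.

Theorem 11 determines the exponent of $\log nd$, but says little when $d$ is much smaller than $n$. The best latency ratio in that range remains open. We also do not know whether the stock overspend in Theorem 6 can be reduced to $O(\log n\log d)$.

The polynomial in Lemma 1 has a large degree, and a faster proof of Lemma 2 would be needed for practical use. Finally, we have not treated the travel time of the crews, which is the other omission named in [GMNS99].
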